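# Conditionally Tight Exponential Bounds for the MCD-Estimator in Varying Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Among $N$ points in $\mathbb R^d$, the Minimum Covariance Determinant estimator (MCD) picks the $h$ points whose covariance matrix has the least determinant. Bernholt and Fischer proved that this problem is NP-hard when $d$ varies. Their theorem leaves open whether one can do much better than trying all subsets.

We give a subexponential-time reduction from CNF formulas with $\nu$ variables and at most $\nu^{4/3-\eta}$ clauses, of any width, to MCD on $\nu+O(1)$ points in general position. Assuming that such formulas cannot be decided in time $(2-\varepsilon)^\nu$, no algorithm solves MCD in time $c^N$ with $c<2$, even within a factor $2^{\mathrm{poly}(N)}$. More generally, let $W=\binom{N-h+d}{d}$. The same assumption excludes time $W^{1-\varepsilon}$ whenever $d$ and $N-h$ are at least $N^{\Omega(1)}$ and $W$ grows regularly with $N$. For approximation this is sharp: we achieve the factor $h^{d+1}$ in time $W$ times a polynomial, without any assumption.

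**Keywords:** Computational statistics, exponential-time algorithms, fine-grained complexity, moment curve

## 1 Introduction

A robust estimator has to describe the bulk of a sample even if some observations are grossly wrong. A common way to achieve this is to keep the most concentrated part of the sample and to discard the rest. Rousseeuw's MCD [15] measures concentration by the determinant of the covariance matrix. In practice it is computed by heuristics such as that of [16].

For a set $\mathcal X'$ of $h$ points in $\mathbb R^d$ (repetitions allowed) with mean $\mathbf t$, let
$$C(\mathcal X')=\frac1h\sum_{\mathbf x\in\mathcal X'}(\mathbf x-\mathbf t)(\mathbf x-\mathbf t)^T,\qquad \det(\mathcal X')=\det C(\mathcal X').$$

**Definition 1.1 (MCD)** *Given a set $\mathcal X$ of $N$ points in $\mathbb Q^d$ and an integer $h$ with $d<h\le N$, find an $h$-subset $\mathcal X'$ that minimizes $\det(\mathcal X')$. The minimum is denoted by $\mathrm{mcd}(\mathcal X,h)$.*

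**Definition 1.2 (MVE)** *Given the same input, find an $h$-subset whose smallest enclosing ellipsoid has the least volume.*

Throughout, algorithms are deterministic, $L$ is the bit length of the input, logarithms are binary, and
$$k=N-h,\qquad W=\binom{d+k}{d}.$$

Bernholt and Fischer [3] solve MCD for fixed $d$ in time $O(N^{d(d+3)/2+1})$. Their main theorem says that the decision version is NP-complete for varying $d$, with $d<N/2<h$. The reduction spends $\Theta(n^5)$ points on a graph with $n$ vertices, so it says little about how close the running time must come to $2^N$.

Bernholt [2] extended NP-hardness to many other robust estimators. It is already NP-hard to decide whether $h$ points lie on a hyperplane, which excludes every approximation factor in polynomial time [2, 12]. Gao et al. [9] give polynomial-time guarantees for MVE when the competing ellipsoid is well conditioned and some coverage may be lost. Khachiyan [12] and Erickson [8] obtain compact degenerate configurations from Subset Sum. Since Subset Sum on $n$ numbers can be solved in about $2^{n/2}$ steps [10], that route cannot establish a base above $\sqrt2$. We know of no earlier result that identifies the base of the exponential for MCD.

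Our main result is a reduction from satisfiability that uses one data point per Boolean variable and one further point (Theorem 4.5). It applies to formulas with $\nu$ variables and at most $\nu^{4/3-\eta}$ clauses, takes time $2^{o(\nu)}$, and creates a gap of $2^{\mathrm{poly}(N)}$ on data in general position. The reduction is unconditional. To turn it into a lower bound we use the following.

**Assumption 1.3** *There is an $\eta\in(0,1/3]$ such that, for every $\varepsilon>0$, satisfiability of CNF formulas with $\nu$ variables and at most $\nu^{4/3-\eta}$ clauses cannot be decided in time $O((2-\varepsilon)^\nu)$.*

Lower bounds of this type used to be based on the Strong Exponential Time Hypothesis (SETH). Algorithms announced by OpenAI and Anthropic in 2026 refute both SETH and ETH: for each *fixed* clause width they decide satisfiability in time $O(2^{\delta\nu})$ for every $\delta>0$, see [13, 14]. We use neither hypothesis.

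Assumption 1.3 would have followed from SETH by sparsification [11], but it allows unbounded width and polynomially many clauses per variable. We know of no algorithm that violates it. Because it limits the number of clauses, it is stronger than the corresponding assumption for arbitrary CNF formulas. We therefore also give a coarser bound under the *Satisfiability Hypothesis* (SH) of Stearns and Hunt [18], which [13] proposes in place of ETH. SH says that for no $\varepsilon>0$ can CNF formulas of length $L$ be decided in time $O(2^{L^{1-\varepsilon}})$.

The consequences are as follows, with factors $L^{O(1)}$ omitted. They hold for both MCD and MVE.

- Under Assumption 1.3, the base 2 of exhaustive search is optimal, already for $d<N/2<h$.
- Under the same assumption, approximation within $2^{\mathrm{poly}(N)}$ is impossible in time $W^{1-\varepsilon}$ for every regular choice of $d,k\ge N^{\Omega(1)}$ (Theorem 4.7). Unconditionally, time $W$ suffices for the factor $h^{d+1}$ (Theorem 3.1).
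- For the usual choice $h=\lfloor(N+d+1)/2\rfloor$, which maximizes the breakdown point (see [16]), the optimal base for such approximations is therefore the golden ratio, under Assumption 1.3.

The reduction borrows two ideas. Placing points on a moment curve, so that determinants become symmetric functions, goes back to [8, 12]. Packing many Boolean tests into one integer by Chinese remaindering and then enumerating its value is due to Williams [19] and Chen [4], in the spirit of a protocol of Aaronson and Wigderson [1]. The new step is to move the points slightly along the curve, so that a few Taylor coefficients of a single determinant count the violated clauses.

## 2 MCD and Simplices

For a set $\mathcal Y$ of $d+1$ points, let $D(\mathcal Y)$ be the absolute value of the determinant with rows $(1,\mathbf y^T)$, $\mathbf y\in\mathcal Y$. This is $d!$ times the volume of the simplex spanned by $\mathcal Y$. Let $D^*(\mathcal X')$ be the maximum of $D(\mathcal Y)$ over all $(d+1)$-subsets of $\mathcal X'$. A set is in *general position* if $D(\mathcal Y)>0$ for all its $(d+1)$-subsets.

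**Lemma 2.1** *If $|\mathcal X'|=h>d$, then $h^{-(d+1)}D^*(\mathcal X')^2\le\det(\mathcal X')\le D^*(\mathcal X')^2$.*

**Proof.** Consider the matrix $\sum_{\mathbf x\in\mathcal X'}(1,\mathbf x^T)^T(1,\mathbf x^T)$. Its upper left entry is $h$, with Schur complement $hC(\mathcal X')$. Hence its determinant is $h^{d+1}\det(\mathcal X')$. By the Cauchy–Binet formula this equals $\sum_{\mathcal Y}D(\mathcal Y)^2$, a sum of at most $h^{d+1}$ terms. □

**Lemma 2.2** *Let $v(\mathcal X')$ be the infimum of the volumes of the ellipsoids containing the $h$-set $\mathcal X'$, divided by the volume of the unit ball. Then $\det(\mathcal X')\le v(\mathcal X')^2\le h^d\det(\mathcal X')$.*

**Proof.** If $C=C(\mathcal X')$ is singular, all three quantities vanish. Otherwise $(\mathbf x-\mathbf t)(\mathbf x-\mathbf t)^T\preceq hC$ gives $(\mathbf x-\mathbf t)^TC^{-1}(\mathbf x-\mathbf t)\le h$ for all $\mathbf x\in\mathcal X'$, which proves the upper bound.

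If $M$ is positive definite and $(\mathbf x-\mathbf c)^TM(\mathbf x-\mathbf c)\le1$ on $\mathcal X'$, averaging gives $\operatorname{tr}(MC)\le1$. The eigenvalues of $MC$ are positive, so $\det C\le1/\det M$. This is the lower bound. □

We write $e_j$ for the $j$-th elementary symmetric polynomial and $[n]$ for $\{1,\dots,n\}$.

**Lemma 2.3** *Let $d<n$, and let $\tau_1,\dots,\tau_n\in[1,T]$ have pairwise distances at least $1/2$. Put $u_i=-1/\tau_i$, $\mathbf x_i=(u_i,u_i^2,\dots,u_i^d)^T$ and $\sigma=(2T^2)^{-n^2}$.*

*(a) Any $d+1$ of the points $\mathbf x_i$ have $D\ge\sigma$.*

*(b) For every $d$-set $S\subset[n]$ there is a $\rho_S\in[\sigma,1]$ such that, for all $\mathbf y\in\mathbb R^d$,*
$$D(\{\mathbf x_i: i\in S\}\cup\{\mathbf y\})=\rho_S\,\Big|1+\sum_{j=1}^dy_j\,e_j(\tau_i:i\in S)\Big|.$$

**Proof.** All numbers $|u_i|$ and $|u_i-u_j|$, $i\ne j$, lie in $[1/(2T^2),1]$. Part (a) now follows from Vandermonde's formula.

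For (b), let $\rho_S=\prod_i|u_i|\prod_{i<j}|u_i-u_j|$, with indices in $S$. The signed determinant is an affine function of $\mathbf y$. At $\mathbf y=(u,\dots,u^d)^T$ it equals
$$\pm\prod_{i<j}(u_j-u_i)\prod_i(u-u_i)=\pm\rho_S\prod_i(1+\tau_iu).$$
Comparing powers of $u$ identifies the coefficients of the affine function. □

**Lemma 2.4** *Given $\mathbf x_1,\dots,\mathbf x_N\in\mathbb Q^d$ and a rational $\xi>0$, one can move the points into general position in polynomial time, changing each $D(\mathcal Y)$ by at most $\xi$.*

**Proof.** Replace $\mathbf x_i$ by $\mathbf x_i+\zeta(i,i^2,\dots,i^d)^T$. Each signed determinant becomes a polynomial in $\zeta$. It is nonzero, because the coefficient of $\zeta^d$ is a Vandermonde determinant.

Let $q$ be a common denominator of the coordinates, and let the integer $A\ge N^d$ bound their absolute values. The coefficients of the polynomial are multiples of $q^{-d}$, and their absolute values sum to at most $K=(d+1)!\,(2A)^d$. Take $\zeta=\min(\xi,q^{-d})/(2K)$. Then the lowest nonzero term outweighs all others together, and the value changes by at most $K\zeta\le\xi$. □

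## 3 An Approximation Algorithm for Varying Dimension

By Lemma 2.1 it suffices to know a large simplex inside an optimal subset. The greedy rule for finding a large simplex repeatedly adds the point farthest from the current affine hull, see [6]. We run this rule and branch on whether the farthest point is an outlier. Branching on outliers is a familiar device in robust fitting, see [5].

The search is started once for each $\mathbf b_0\in\mathcal X$. Its state is a list $\mathbf b_0,\dots,\mathbf b_j$ with affine hull $\mathcal A_j$, together with a pool $\mathcal Z$, initially $\mathcal X$. If $\mathcal Z\subseteq\mathcal A_j$, any $h$ points of $\mathcal Z$ are recorded as a candidate and the branch ends. Otherwise we take a point $\mathbf z\in\mathcal Z$ farthest from $\mathcal A_j$ and explore two branches:

1. Append $\mathbf b_{j+1}=\mathbf z$ to the list.
2. If $|\mathcal Z|>h$, delete $\mathbf z$ from $\mathcal Z$.

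The output is the candidate with the least covariance determinant.

A path in the search tree has at most $d$ steps of the first kind and at most $k$ of the second. By Pascal's rule there are at most $W$ leaves. Squared distances are quotients of Gram determinants, so each step takes polynomial time.

Let $\mathcal X_{opt}$ be optimal. Start with $\mathbf b_0\in\mathcal X_{opt}$ and take the first branch exactly when $\mathbf z\in\mathcal X_{opt}$. The pool always contains $\mathcal X_{opt}$, so the second branch is available when needed. Let $\mathcal X'$ be the candidate recorded at the end of this path. If the path ends with $j<d$, then $\det(\mathcal X')=0$.

Otherwise let $r_i$ be the distance from $\mathbf b_i$ to $\mathcal A_{i-1}$, and let $\mathbf g_1,\dots,\mathbf g_d$ be the Gram–Schmidt orthonormalization of the vectors $\mathbf b_i-\mathbf b_0$. Every $\mathbf x\in\mathcal X'$ was in the pool when $\mathbf b_i$ was chosen. Hence
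$$|\mathbf g_i^T(\mathbf x-\mathbf b_0)|\le\operatorname{dist}(\mathbf x,\mathcal A_{i-1})\le r_i,$$
and so $\mathbf g_i^TC(\mathcal X')\mathbf g_i\le r_i^2$. Hadamard's inequality and Lemma 2.1 give
$$\det(\mathcal X')\le\prod_{i=1}^d r_i^2=D(\{\mathbf b_0,\dots,\mathbf b_d\})^2\le h^{d+1}\det(\mathcal X_{opt}).$$
By Lemma 2.2, the squared MVE volume of the output is within $h^{2d+1}$ of the optimum. We have proved the following.

**Theorem 3.1** *For all $d<h\le N$, MCD and MVE can be approximated within the factor $h^{d+1}$ in time $W\cdot L^{O(1)}$ and polynomial space.*

## 4 The Hardness Result

Fix an arbitrary integer $\kappa\ge1$. The main parameters of this section are listed in the appendix.

**Definition 4.1 (GapMCD)** *Given $N$ rational points $\mathcal X$ in general position, an integer $h$ and a rational $B>0$, distinguish $\mathrm{mcd}(\mathcal X,h)\le B$ (yes) from $\mathrm{mcd}(\mathcal X,h)>2^{N^\kappa}B$ (no). Every instance is promised to satisfy one of the two.*

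An algorithm for the decision version of MCD solves GapMCD, and so does a $2^{N^\kappa}$-approximation. By Lemma 2.2, a $2^{N^\kappa}$-approximation for MVE solves GapMCD with $\kappa+2$ in place of $\kappa$. The reduction passes through a combinatorial problem.

**Definition 4.2 (SELECTION)** *An instance consists of integers $1\le d<n$ and a list of constraints $(P,R,a,b)$, where $P,R\subseteq[n]$ are disjoint and $a,b\ge0$ are integers. A set $S\subseteq[n]$* violates *the constraint if*
$$|S\cap P|\ge a\quad\text{and}\quad|R\setminus S|\ge b.$$
*A* solution *is a $d$-set that violates no constraint.*

*The instance has* type *$(m,w,\Delta)$, for positive integers $m,w,\Delta$, if it has at most $m$ constraints, each has $a+b\le w$, and the* support *$P\cup R$ of each meets fewer than $\Delta$ other supports.*

The first of the next two lemmas is proved in Section 4.1, the second in Sections 4.2–4.4.

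**Lemma 4.3** *Fix $\eta\in(0,1/3]$ and put $\theta=\eta/11$. Let $F$ be a CNF formula with $\nu$ variables and at most $\nu^{4/3-\eta}$ clauses. Let $d,k\ge1$ and $n=d+k\le\nu^{O(1)}$, and put $s=\min(d,k)$ and $\ell=\lfloor\log(n/s)\rfloor$. Suppose that either*

*(a) $n\le\nu$ and $U=2^\nu/\binom nd$, or*

*(b) $s\ell\le\nu$ and $U=2^{\nu-s\ell}$.*

*Then in time $U\cdot2^{O(\nu^{1-\theta}\log\nu)}$ one can list SELECTION instances with parameters $n,d$ and*
$$m=O(\nu^{4/3-\eta}),\qquad w=O(\nu^\theta),\qquad\Delta=O(\nu^{1/3-\eta+3\theta}\log\nu),$$
*such that $F$ is satisfiable if and only if one of them has a solution.*

**Lemma 4.4** *Let a SELECTION instance of type $(m,w,\Delta)$ and integers $N>n$ and $G\ge1$ be given. Put $M=\max(N,m,w,\Delta,G)$. In time*
$$2^{O(w^6(m/G+G^2\Delta)\log M)}$$
*one can list GapMCD instances with $N$ points in $\mathbb Q^d$, with $h=N-n+d$, and of length $M^{O(1)}$, such that the given instance has a solution if and only if one of them is a yes-instance.*

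Apply Lemma 4.4 to the instances of Lemma 4.3, with $n<N\le\nu^{O(1)}$ and $G=\lceil\nu^{1/3}\rceil$. The exponent in Lemma 4.4 is then
$$O(\nu^{1-\eta+9\theta}\log^2\nu)=O(\nu^{1-\theta}).$$
So the combined reduction takes time
$$U\cdot2^{O(\nu^{1-\theta}\log\nu)},\tag{1}$$
and its instances have $h=N-k$ and length $\nu^{O(1)}$. This yields our main theorem. An unused variable can always be added to make $\nu$ even.

**Theorem 4.5** *Fix $\eta\in(0,1/3]$. A CNF formula with an even number $\nu$ of variables and at most $\nu^{4/3-\eta}$ clauses can be transformed in time $2^{o(\nu)}$ into a list of GapMCD instances of polynomial length with*
$$N=\nu+1,\qquad d=\nu/2,\qquad h=d+1,$$
*such that the formula is satisfiable if and only if one of them is a yes-instance. Hence an algorithm for GapMCD with running time $c^NL^{O(1)}$, $c\ge 1$, decides these formulas in time $c^\nu2^{o(\nu)}$.*

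**Proof.** Use case (a) with $d=k=\nu/2$. Then $U=2^\nu/\binom{\nu}{\nu/2}\le\nu+1$ in (1). □

The same reduction applies to other dimensions and subset sizes.

**Definition 4.6** *Functions $d(N)$ and $h(N)$ form a* regular choice *if they are computable in time $N^{O(1)}$, if $\log W(N+1)=O(\log W(N))$, and if there is a $\gamma>0$ with $N^\gamma\le d<h\le N-N^\gamma$ for all large $N$.*

**Theorem 4.7** *Fix a regular choice and $\varepsilon\in(0,1)$. Consider GapMCD restricted to $d=d(N)$ and $h=h(N)$.*

*(a) Under Assumption 1.3, it cannot be solved in time $W^{1-\varepsilon}L^{O(1)}$.*

*(b) Under SH, it cannot be solved in time $2^{(\log W)^{1-\varepsilon}}L^{O(1)}$.*

**Proof.** Let $\beta=\log W\le N$, and let $n,s,\ell$ be as in Lemma 4.3. Note that $n<N$ and $\ell\ge1$. From $(n/s)^s\le W\le(4n/s)^s$ we get, for large $N$,
$$N^\gamma\le s\le s\ell\le\beta\le s(\ell+3).\tag{2}$$

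(a) Put $\ell_0=\lceil6/\varepsilon\rceil$. Given a formula as in Assumption 1.3, with $\nu$ large, take the largest $N$ with $\beta(N)\le2^{-\ell_0}\nu$. Then $N\le\nu^{1/\gamma}$ by (2), and $\beta=\Omega(\nu)$ by regularity.

If $\ell<\ell_0$, then $n<2^{\ell_0}s\le\nu$, so case (a) of Lemma 4.3 applies with $U=2^\nu/W$. If $\ell\ge\ell_0$, then $(1-\varepsilon/2)\beta\le s\ell\le\nu$ by (2), so case (b) applies with $U\le2^\nu/W^{1-\varepsilon/2}$.

In both cases, by (1), an algorithm with running time $W^{1-\varepsilon}L^{O(1)}$ decides the formula in time $2^{\nu+o(\nu)}W^{-\varepsilon/2}=2^{\nu-\Omega(\nu)}$.

(b) Given a CNF formula of length $\nu_0$, take the least $N$ with $\beta(N)\ge4\nu_0$. Then $\beta=O(\nu_0)$ by regularity. By (2), $\nu:=s\ell$ lies between $\nu_0$ and $\beta$, and $N\le\nu^{O(1)}$.

Pad the formula to $\nu$ variables and use case (b) of Lemma 4.3 with $\eta=1/3$ and $U=1$. By (1), the supposed algorithm decides the formula in time $2^{O(\nu_0^{32/33}\log\nu_0+\nu_0^{1-\varepsilon})}$. This contradicts SH. □

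**Corollary 4.8** *Suppose Assumption 1.3 holds, and let $\varepsilon>0$ be small. The following running times, even multiplied by $L^{O(1)}$, are impossible for MCD and for MVE. This holds both for exact solution and for approximation within $2^{N^\kappa}$.*

*(a) $(2-\varepsilon)^N$, on instances with $d<N/2<h<N$.*

*(b) $\binom Nh^{1-\varepsilon}$, for any regular choice with $d=\Omega(N)$ and $k=o(N)$.*

*(c) $(\varphi-\varepsilon)^N$, for $h=\lfloor(N+d+1)/2\rfloor$ and $d=\lfloor N/\sqrt5\rfloor$, where $\varphi=(1+\sqrt5)/2$.*

*Without any assumption, for $h=\lfloor(N+d+1)/2\rfloor$ and every $d<N$, the factor $h^{d+1}$ is achieved in time $\varphi^NL^{O(1)}$.*

**Proof.** Part (a) follows from Theorem 4.5. In (b) we have $(d/k)^k\le W\le\binom Nk\le(4N/k)^k$, so $W=\binom Nh^{1-o(1)}$. In (c) we have $d/n\to\varphi^{-1}$ and $k/n\to\varphi^{-2}$, so Stirling's formula gives $W=\varphi^{d+2k+o(N)}=\varphi^{N+o(N)}$. Theorem 4.7 applies in both cases.

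For the last statement, $d+2k\le N$ gives $W\le\sum_j\binom{N-j}{j}$. This sum is a Fibonacci number and is at most $\varphi^N$. Now apply Theorem 3.1. □

### 4.1 From Formulas to Selection Problems

We prove Lemma 4.3. We may assume that $\nu\ge2$ and that no clause contains a variable twice.

*Short clauses and few occurrences.* Let $w=\lceil\nu^\theta\rceil\ge2$, and let $m_0$ be the number of clauses. We use Schuler's branching [17]. While some clause has more than $w$ literals, we either cut it down to its first $w$ literals, or set these literals to false and simplify. The formula is satisfiable exactly when one of the two results is.

A path has at most $m_0$ steps of the first kind and at most $\nu/w$ of the second. So there are $2^{O(\nu^{1-\theta}\log\nu)}$ leaves. At a leaf the formula has at most $m_0w$ literals. Hence at most $\nu^{1-\theta}$ variables occur in more than
$$\Delta_0=2\nu^{1/3-\eta+2\theta}$$
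clauses, and we try all values of these variables. Variables that have been set are kept as unused variables. It remains to treat formulas of width at most $w$ in which each variable occurs at most $\Delta_0$ times.

*Case (a).* Try all values of the last $\nu-n$ variables. Given a center $\mathbf c\in\{0,1\}^n$, let $S\subseteq[n]$ stand for the assignment obtained by flipping $\mathbf c$ on $S$.

For a clause, let $P$ consist of its variables whose literals are true under $\mathbf c$, and let $R$ consist of its other variables. The clause is false exactly when $S$ violates $(P,R,|P|,|R|)$. Each support meets at most $w\Delta_0$ others. The solutions of this instance are the satisfying assignments at distance exactly $d$ from $\mathbf c$.

We need centers whose spheres of radius $d$ cover the cube, and we construct them piecewise as in [7]. Split the coordinates into $O(\sqrt n)$ parts of sizes $n_j=O(\sqrt n)$. The number $\binom nd$ is a sum of $2^{O(\sqrt n\log n)}$ products $\prod_j\binom{n_j}{d_j}$ with $\sum_jd_j=d$. Fix radii $d_j$ that give the largest product.

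In $\{0,1\}^{n_j}$, a random sphere of radius $d_j$ contains any given point with probability $\binom{n_j}{d_j}2^{-n_j}$. So the greedy algorithm covers this cube with at most $(n_j+1)2^{n_j}/\binom{n_j}{d_j}$ spheres, in time $2^{O(\sqrt n)}$. The product of these covers has at most $2^{n+O(\sqrt n\log n)}/\binom nd$ centers, as required.

*Case (b).* Try all values of the last $\nu-s\ell$ variables, and split the others into $s$ blocks of $\ell$ variables. Assign one element of $[n]$ to each pair of a block and an assignment to that block. This is possible because $s2^\ell\le n$. Suppose first that $s=d$. We use these constraints:

- $(P,\emptyset,1,0)$, where $P$ is the set of unassigned elements.
- $(P,\emptyset,2,0)$ for each block, where $P$ is the set of its elements.
- $(P,\emptyset,a,0)$ for each clause. Here $a$ is the number of blocks that the clause touches, and $P$ consists of the elements of these blocks that make no literal of the clause true.

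The first two kinds force a $d$-set to contain exactly one element of each block. Such a set violates a constraint of the third kind exactly when it falsifies the clause. There are at most $m_0+s+1$ constraints, and each support meets $O(w\ell\Delta_0)$ others. Since $s\le\nu$ and $\ell=O(\log\nu)$, the type is as claimed.

If $s=k$, replace each $(P,\emptyset,a,0)$ by $(\emptyset,P,0,a)$. Then the complement of $S$ encodes the assignment. □

### 4.2 Counting Violations with Symmetric Functions

We turn to Lemma 4.4. Constraints with $a>|P|$ or $b>|R|$ are never violated, and we discard them. A $d$-set $S$ is a solution exactly when
$$\Phi(S)=\sum_{(P,R,a,b)}\binom{|S\cap P|}{a}\binom{|R\setminus S|}{b}$$
is zero. Inclusion–exclusion gives
$$\binom{|R\setminus S|}{b}=\sum_{b'=0}^b(-1)^{b'}\binom{|R|-b'}{b-b'}\binom{|S\cap R|}{b'}.$$
Thus each constraint contributes at most $w+1$ *terms* $c\binom{|S\cap P|}{a}\binom{|S\cap R|}{b'}$, each of absolute value at most $n^w$. The terms with $a=b'=0$ add up to a constant $\Phi_0$.

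Greedy coloring splits the constraints into $\Delta$ families, each with pairwise disjoint supports. Split the remaining terms of each family according to $(a,b')$, and cut the resulting sets into *groups* of $G$ terms. Incomplete groups are filled with zero terms of empty support. The number of groups is
$$r\le(w+1)m/G+(w+1)^2\Delta.$$
We obtain $\Phi=\Phi_0+\sum_{g=1}^r\Phi_g$, where
$$\Phi_g(S)=\sum_{z=1}^Gc_{gz}\binom{|S\cap P_{gz}|}{a_g}\binom{|S\cap R_{gz}|}{b_g},\qquad1\le a_g+b_g\le w.$$
For fixed $g$, the sets $P_{gz}$ and $R_{gz}$ are pairwise disjoint. Each $i\in[n]$ occurs in at most $(w+1)\Delta$ groups.

Let $p_1,\dots,p_r$ be the smallest primes above $2M$. They are of size $M^{O(1)}$. Put $q_g=p_g^{w+1}$ and $Q=\prod_gq_g$. Then
$$|\Phi_g(S)|\le M^{w+1}<q_g/2.\tag{3}$$
By the Chinese remainder theorem we can choose integers $\alpha_i,\alpha_i'\in[0,Q)$ and $t_i\ge1$ such that, modulo each $q_g$:

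- $\alpha_i\equiv1$ if $i\in\bigcup_zP_{gz}$, and $\alpha_i\equiv0$ otherwise;
- $\alpha_i'\equiv1$ if $i\in\bigcup_zR_{gz}$, and $\alpha_i'\equiv0$ otherwise;
- $t_i\equiv z$ if $i\in P_{gz}\cup R_{gz}$.

Groups in which $i$ does not occur impose no condition on $t_i$. This keeps $t_i$ small, which is essential below. Taking each $t_i$ among the $n$ smallest admissible values, we can make the $t_i$ distinct. Then $T=1+\max_it_i$ satisfies
$$\log T=O(w^2\Delta\log M).$$

For a $d$-set $S$ and indeterminates $X,Y$, define $e_j^S(X,Y)$ by
$$\prod_{i\in S}\big(1+(t_i+\alpha_iX+\alpha_i'Y)u\big)=\sum_{j\ge0}e_j^S(X,Y)\,u^j.\tag{4}$$
Put $J=wG$ and $A=(2nT)^J$. For $j\le J$, the coefficient of $X^aY^b$ in $e_j^S$ lies in $[0,AQ^{a+b}]$, and the sum of all coefficients of $e_j^S$ is at most $AQ^J$. We call
$$\big(e_1^S(0,0),\dots,e_J^S(0,0)\big)\in\{0,\dots,A\}^J$$
the *head* of $S$. Its first entry is positive. Once the head is known, $\Phi_g(S)$ can be read off linearly.

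**Claim 4.9** *Given $\mathbf f\in\{0,\dots,A\}^J$ and a group $g$, one can compute in time $M^{O(1)}$ residues $\lambda_1,\dots,\lambda_J$ modulo $q_g$ with the following property. For every $S$ with head $\mathbf f$, the coefficient of $X^{a_g}Y^{b_g}$ in $\sum_{j=1}^J\lambda_je_j^S(X,Y)$ is congruent to $\Phi_g(S)$ modulo $q_g$.*

**Proof.** We drop the index $g$ and put $\mu=a+b$. We work in the ring $(\mathbb Z/q\mathbb Z)[u]/(u^{J+1})$, representing its elements by polynomials of degree at most $J$. Elements with constant term 1 are invertible.

Let $E=1+\sum_jf_ju^j$. If $S$ has head $\mathbf f$, then the product (4) equals
$$E\cdot\prod_{i\in S}\Big(1+(\alpha_iX+\alpha_i'Y)\frac{u}{1+t_iu}\Big).$$
By the choice of $\alpha_i$, $\alpha_i'$ and $t_i$, its coefficient of $X^aY^b$ is
$$E_S=E\cdot\sum_{(I,I')}\ \prod_{z=1}^G\Big(\frac{u}{1+zu}\Big)^{\mu_z}.$$
Here $I$ runs over the $a$-subsets of $S\cap\bigcup_zP_z$, and $I'$ runs over the $b$-subsets of $S\cap\bigcup_zR_z$. The exponent $\mu_z$ is the number of elements of $I\cup I'$ in $P_z\cup R_z$, so $\sum_z\mu_z=\mu$.

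With $H=\prod_z(1+zu)^\mu$ we get
$$HE^{-1}E_S=\sum_{(I,I')}u^\mu\prod_{z=1}^G(1+zu)^{\mu-\mu_z}.$$
The right-hand side has degree at most $\mu G\le J$, so it is the representative of the left-hand side.

The numbers $1,\dots,G$ and their nonzero differences are units modulo $q$. Evaluate the representative at $u=-1/z$. A summand vanishes unless $\mu_z=\mu$. In that case it equals the unit
$$\pi_z=(-1/z)^\mu\prod_{z'\ne z}(1-z'/z)^\mu.$$
Exactly $\binom{|S\cap P_z|}{a}\binom{|S\cap R_z|}{b}$ pairs $(I,I')$ have $\mu_z=\mu$.

For any ring element $\chi$, define
$$\Lambda(\chi)=\sum_{z=1}^Gc_z\,\pi_z^{-1}\,(HE^{-1}\chi)(-1/z),$$
where again the representative is evaluated. This map is linear over $\mathbb Z/q\mathbb Z$, depends only on $\mathbf f$ and $g$, and satisfies $\Lambda(E_S)\equiv\Phi_g(S)$. Since $\mu\ge1$, the element $E_S$ has no constant term. So $\lambda_j=\Lambda(u^j)$, $1\le j\le J$, has the required property. □

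### 4.3 A Short Guess Determines the Number of Violations

Fix $\mathbf f$. For $j=1,\dots,J$ in turn, let $\lambda_j$ be the least integer that exceeds $A(\lambda_1+\dots+\lambda_{j-1})$ and has the residues of Claim 4.9 for all groups. Induction gives $\sum_j\lambda_j\le Q(A+1)^J$. The map $\mathbf f'\mapsto\sum_j\lambda_jf_j'$ is injective on $\{0,\dots,A\}^J$, because the last coordinate in which two vectors differ outweighs all earlier ones.

For every $d$-set $S$, whatever its head, put
$$\Psi_S(X,Y)=\sum_{j=1}^J\lambda_je_j^S(X,Y).$$
Let $Z=Q^{w+1}(A+1)^{J+1}$. The coefficients of $\Psi_S$ are nonnegative integers with sum at most $ZQ^J$. Those of total degree at most $w$ are at most $Z$.

A *guess* is a pair $(\mathbf f,V)$ of the following kind:

- $\mathbf f\in\{0,\dots,A\}^J$ and $f_1\ge1$. This determines the $\lambda_j$ and the polynomials $\Psi_S$.
- $V(X,Y)$ is a polynomial of total degree at most $w$, with coefficients in $\{0,\dots,Z\}$ and $V(0,0)=\sum_j\lambda_jf_j$.

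A $d$-set $S$ *fits* the guess if $V-\Psi_S$ has no monomial of total degree at most $w$. Every $S$ fits some guess: take its head for $\mathbf f$ and the truncation of $\Psi_S$ for $V$.

Let $V_g$ be the residue of least absolute value, modulo $q_g$, of the coefficient of $X^{a_g}Y^{b_g}$ in $V$. Call the guess *good* if $\Phi_0+\sum_gV_g=0$. This can be tested without reference to any set $S$.

**Claim 4.10** *The instance has a solution if and only if some $d$-set fits some good guess.*

**Proof.** Suppose $S$ fits $(\mathbf f,V)$. The constant terms of $V$ and $\Psi_S$ agree, so by injectivity $S$ has head $\mathbf f$. Claim 4.9 and (3) give $V_g=\Phi_g(S)$ for all $g$. Hence the guess is good exactly when $\Phi(S)=0$. Since every $d$-set fits some guess, the claim follows. □

There are at most $(A+1)^J(Z+1)^{(w+1)^2}$ guesses. We have
$$\log Q=O(rw\log M),\qquad J\log A=O(w^4G^2\Delta\log M).$$
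Therefore $\log Z=O(w^4(m/G+G^2\Delta)\log M)$, and the number of guesses is within the time bound of Lemma 4.4.

It remains to build, for each good guess and in time $M^{O(1)}$, a GapMCD instance that is a yes-instance if some $d$-set fits the guess and a no-instance otherwise.

### 4.4 Constructing the Points

Fix a guess $(\mathbf f,V)$. Let $\sigma=(2T^2)^{-n^2}$ and
$$K=Z\big(Q^J+(w+1)^2\big),\qquad\Gamma=2^{N^\kappa}N^N,\qquad\delta=\frac{\sigma}{8K^2\Gamma},\qquad w^*=w(w+2).$$
We substitute $X=\delta^{w+1}$ and $Y=\delta^{w+2}$. The monomial $X^aY^b$ becomes $\delta^{(w+1)(a+b)+b}$. For $a+b\le w$ these exponents are distinct and at most $w^*$. For $a+b>w$ they are at least $w^*+1$.

Consider
$$\psi_S=(V-\Psi_S)(\delta^{w+1},\delta^{w+2}).$$
As a polynomial in $\delta$, it has integer coefficients whose absolute values sum to at most $K$. It is divisible by $\delta^{w^*+1}$ exactly when $S$ fits. Since $K\delta\le1/2$, we obtain
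$$|\psi_S|\le K\delta^{w^*+1}\ \text{ if $S$ fits},\qquad|\psi_S|\ge\delta^{w^*}/2\ \text{ otherwise}.\tag{5}$$
The number $V^*=V(\delta^{w+1},\delta^{w+2})$ lies in $[1,K]$, because $V(0,0)\ge\lambda_1\ge1$.

Put $\tau_i=t_i+\alpha_i\delta^{w+1}+\alpha_i'\delta^{w+2}$. Then $0\le\tau_i-t_i\le2Q\delta^2\le1/2$, so Lemma 2.3 applies. The data set consists of

- the $n$ points $\mathbf x_1,\dots,\mathbf x_n$ of Lemma 2.3, and
- $N-n$ copies of the point $\mathbf y$ with $y_j=-\lambda_j/V^*$ for $j\le\min(d,J)$ and $y_j=0$ for all other $j$.

For a $d$-set $S$ we have $e_j^S=0$ when $j>d$. So Lemma 2.3(b) gives
$$D(\{\mathbf x_i:i\in S\}\cup\{\mathbf y\})=\rho_S\,|\psi_S|/V^*.\tag{6}$$
Recall that $h=d+(N-n)$, and put $\xi=K\delta^{w^*+1}$.

Suppose that some $S$ fits. Let $\mathcal X'$ consist of the $\mathbf x_i$ with $i\in S$ and all copies of $\mathbf y$. Any $d+1$ of these points either contain $\mathbf y$ twice or form the set in (6). Hence $D^*(\mathcal X')\le\xi$ by (5).

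Suppose that no $S$ fits. Every $h$-subset $\mathcal X'$ contains either $d+1$ of the points $\mathbf x_i$, or $d$ of them and $\mathbf y$. Lemma 2.3(a), (5) and (6) give
$$D^*(\mathcal X')\ge\frac{\sigma\delta^{w^*}}{2K}=4\Gamma\xi.$$

Finally, apply Lemma 2.4 with this $\xi$ to obtain a set $\mathcal X$ in general position, and let $B=4\xi^2$. If some $S$ fits, Lemma 2.1 gives $\mathrm{mcd}(\mathcal X,h)\le(2\xi)^2=B$. If none does, it gives
$$\mathrm{mcd}(\mathcal X,h)\ge N^{-N}(3\Gamma\xi)^2>2^{N^\kappa}B.$$
All numbers have $M^{O(1)}$ bits and are computed in time $M^{O(1)}$. Together with Claim 4.10, this proves Lemma 4.4. □

## 5 Summary

We have strengthened the hardness theorem of Bernholt and Fischer by a reduction that preserves the base of the exponential running time. Under Assumption 1.3, the base 2 of exhaustive search is optimal for MCD and MVE. Under the same assumption, and for every regular choice of $d$ and $h$, the time $\binom{N-h+d}{d}$ of our approximation algorithm cannot be lowered by a fixed power.

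Three questions remain. First, for exact computation our lower bound meets exhaustive search only when $W=\binom Nh^{1-o(1)}$, and outside this range the exact problem may be harder. Second, our coordinates have polynomially many bits, and we do not know whether the bounds hold for coordinates of logarithmic length. Third, it would be desirable to weaken Assumption 1.3 by admitting more than $\nu^{4/3}$ clauses.

## A Appendix

| Symbol | Meaning |
|---|---|
| $N,\ d,\ h$ | number of points, dimension, subset size |
| $k,\ n,\ W$ | $N-h$, $\ d+k$, $\ \binom nd$ |
| $\nu$ | number of Boolean variables |
| $m,\ w,\ \Delta$ | bounds on the number, degree and overlap of the constraints |
| $G,\ r$ | size and number of the groups |
| $q_g,\ Q$ | modulus of group $g$, product of the moduli |
| $J$ | length of a head, $J=wG$ |
| $T,\ A,\ Z$ | bounds on the $t_i$, on the entries of a head, and on the coefficients of $V$ |
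| $\delta$ | scale of the displacement along the moment curve |
| $B$ | threshold of the GapMCD instance |

Table 1: Parameters of the reduction.

## References

[1] S. Aaronson and A. Wigderson. Algebrization: A new barrier in complexity theory. *ACM Transactions on Computation Theory*, 1(1), 2009.

[2] T. Bernholt. Robust estimators are hard to compute. Technical Report 52/05, SFB 475, Universität Dortmund, 2006.

[3] T. Bernholt and P. Fischer. The complexity of computing the MCD-estimator. *Theoretical Computer Science*, 326:383–398, 2004.

[4] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory of Computing*, 16(4), 2020.

[5] T.-J. Chin, Z. Cai, and F. Neumann. Robust fitting in computer vision: Easy or hard? arXiv:1802.06464, 2018.

[6] A. Çivril and M. Magdon-Ismail. On selecting a maximum volume sub-matrix of a matrix and related problems. *Theoretical Computer Science*, 410:4801–4811, 2009.

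[7] E. Dantsin, A. Goerdt, E. A. Hirsch, R. Kannan, J. Kleinberg, C. Papadimitriou, P. Raghavan, and U. Schöning. A deterministic $(2-2/(k+1))^n$ algorithm for $k$-SAT based on local search. *Theoretical Computer Science*, 289:69–83, 2002.

[8] J. Erickson. New lower bounds for convex hull problems in odd dimensions. *SIAM Journal on Computing*, 28:1198–1214, 1999.

[9] C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875, 2025.

[10] E. Horowitz and S. Sahni. Computing partitions with applications to the knapsack problem. *Journal of the ACM*, 21:277–292, 1974.

[11] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

[12] L. Khachiyan. On the complexity of approximating extremal determinants in matrices. *Journal of Complexity*, 11:138–153, 1995.

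[13] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[14] A refutation of #ETH via ring CSPs, and its algorithmic consequences. arXiv:2612.34699, 2026.

[15] P. J. Rousseeuw. Least median of squares regression. *Journal of the American Statistical Association*, 79:871–880, 1984.

[16] P. J. Rousseeuw and K. Van Driessen. A fast algorithm for the minimum covariance determinant estimator. *Technometrics*, 41:212–223, 1999.

[17] R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *Journal of Algorithms*, 54:40–44, 2005.

[18] R. E. Stearns and H. B. Hunt III. Power indices and easier hard problems. *Mathematical Systems Theory*, 23:209–225, 1990.

[19] R. Williams. On the difference between closest, furthest, and orthogonal pairs: Nearly-linear vs barely-subquadratic complexity. In *Proceedings of SODA*, 2018.
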